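\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\eps}{\varepsilon}
\newcommand{\pmin}{\pi_{\min}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\supp}{\mathsf{Supp}}
\newcommand{\MC}{\mathsf{MC}}
\newcommand{\cost}{\mathit{cost}}
\newcommand{\vinit}{v_{\mathsf{init}}}
\renewcommand{\paragraph}[1]{\smallskip\noindent\textbf{#1}}

\begin{document}

\title{A Short Proof that Learnt Schedulers Are Near-Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In this paper, we give an elementary proof of the near-optimality theorem of
Busatto-Gaston, Chakraborty, Guha, P\'erez and Raskin: a safe scheduler that is
optimal for an accurately learnt model of a system of hard and soft tasks is
almost optimal for the system itself. The original argument relies on the
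perturbation theory of stochastic games. We replace that theory by a count of CPU
ticks in one busy period and a telescoping sum. The resulting bound implies the
original one, and does not depend on the number of states of the underlying
Markov decision process (MDP).
\end{abstract}

\section{Introduction}

In this paper, we revisit the guarantee that justifies model-based learning for the
scheduling problem of~\cite{ggr18}. Preemptible tasks release jobs on one
processor, with random inter-arrival and computation times. A scheduler has to meet
every deadline of the hard tasks, and pays a cost whenever a soft task misses one.
Its aim is to keep the long-run mean cost low.

Busatto-Gaston et al.~\cite{bcgpr} show how to learn the unknown distributions
without endangering the hard tasks. Their theory culminates
in~\cite[Thm.~4]{bcgpr}. Let $\pmin$ be the least probability in the task system
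and $V_\Box$ the set of scheduler states of its MDP. If the distributions are learnt
with accuracy
\begin{equation}\label{eq:threshold}
  \eps\le\frac{\beta\pmin}{8|V_\Box|+\beta\pmin},
\end{equation}
then an optimal scheduler for the model is $\beta$-optimal for the true system. The
statement tacitly takes costs to be at most $1$; some such normalisation is
unavoidable (Ex.~\ref{ex:scale}).

\paragraph{Contributions.}
We prove this theorem directly (Thm.~\ref{thm:main}). The idea is that a scheduler
controls the progress of the jobs but not their arrivals. A head start in progress
is worth only a few soft jobs (Lem.~\ref{lem:ages}). The remaining part of the
value of a state depends on the arrivals alone, so it cancels when two schedulers
are compared, however large it is. No perturbation bound for Markov chains is
therefore needed. The only results we import on MDPs and on scheduling are the
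three textbook facts listed in Sect.~\ref{sec:prelim}.

The argument also proves more. With $n$ tasks, largest deadline $D$ and largest
cost $c$, the loss is at most $4(n+1)Dc\,\eps/\pmin$ (Thm.~\ref{thm:loss}). The
factor $|V_\Box|$, which can be exponential in $n$, has disappeared.

\paragraph{Related works.}
In~\cite{bcgpr}, the theorem is obtained from two lemmas. The first transfers the
error from the tasks to the MDP. The second, a version of which appears
in~\cite{kpr18}, imports the robustness theorems of Solan~\cite{solan03} and
Chatterjee~\cite{chatterjee12}. These use the spanning-forest formula of Freidlin
and Wentzell to write discounted values as quotients of polynomials, and then pass
to the undiscounted limit. Entrywise bounds for stationary
distributions~\cite{ocinneide93,tvw15} could serve the same purpose. Either route
multiplies the number of states by the relative error of a transition probability.
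Here that error can be of order $n\eps/\pmin$, so a direct application
misses~\eqref{eq:threshold} by a factor of order $n$. Our proof
reaches~\eqref{eq:threshold} as stated.

Several of our ingredients are known. The periodic repetition of arrivals in
Lem.~\ref{lem:cycles} comes from the proof of~\cite[Lem.~2]{bcgpr}. The telescoping
sum is the one behind the simulation and performance-difference
lemmas~\cite{ks02,kl02}. Dietterich et al.~\cite{dtc18} and Mao et
al.~\cite{mao19} exploit the fact that terms depending only on an uncontrolled
input do not affect comparisons between policies. Busy-period arguments are
classical in real-time scheduling~\cite{buttazzo11}. What we add is
Lem.~\ref{lem:ages}, and its use to bound the effect of model errors.

\section{Preliminaries}\label{sec:prelim}

For finitely supported distributions $p,p'$ on the positive integers, we write
$p\sim^\eps p'$ if $\supp(p)=\supp(p')$ and $|p(k)-p'(k)|\le\eps$ for all $k$. The
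\emph{hazard rate} of $p$ at $k\le\max\supp(p)$ is
$h_p(k)=p(k)/\sum_{j\ge k}p(j)$.

\paragraph{Scheduling problem.}
We use the model of~\cite{bcgpr,ggr18}. A task system $\Upsilon$ has $n$ tasks
$\tau_i=\langle\C_i,D_i,\A_i\rangle$, each either hard or soft. Every task releases
a job at time $0$. Its computation times and inter-arrival times follow $\C_i$ and
$\A_i$, and all draws are independent. A job released at time $t$ is due at time
$t+D_i$, where $\max\supp(\C_i)\le D_i\le\min\supp(\A_i)$. In each tick $[t,t+1)$
the scheduler idles or runs one unfinished job that is not yet due. It discovers a
computation time only when the job completes. Each deadline missed by a soft task
$\tau_i$ costs $\cost(i)\ge0$.

We let $D=\max_iD_i$, let $c$ be the largest cost, and let $m\le n$ be the number of
$\A_i$ that are not Dirac. The least positive probability in the $\C_i$ and $\A_i$
is $\pmin$. We write $\Upsilon^M\approx^\eps\Upsilon$ if $\Upsilon^M$ is obtained by
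replacing each distribution $p$ of $\Upsilon$ with some $p'\sim^\eps p$. A
superscript $M$ marks quantities computed in $\Upsilon^M$.

\paragraph{MDP for the scheduling problem.}
For the latest job of each task, a state records its \emph{age} $a_i$ (the time
since its release) and its progress: either that it is complete, or the number
$w_i$ of ticks it has received.\footnote{In~\cite{bcgpr}, these data are encoded by
the conditional distributions of the remaining times.} The initial state $\vinit$
is the only one whose age vector $a$ is zero. Once an action is chosen, the outcome
of the tick is decided by independent coins. Each task $\tau_i$ releases a new job
with probability $h_{\A_i}(a_i+1)$, and if a job of $\tau_j$ is running, it completes
with probability $h_{\C_j}(w_j+1)$. In particular, \emph{the age vectors form a
Markov chain on which the scheduler has no influence}.

\paragraph{Safety and expected mean-cost.}
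A strategy is \emph{safe} if no hard job misses its deadline in any possible run. As
in~\cite{bcgpr}, we assume that one exists from $\vinit$, and restrict the MDP to
its safe region, that is, to the states and actions used by such strategies. Its
set of states is $V_\Box$. The safe region depends only on the supports, so it is
common to $\Upsilon$ and to every $\Upsilon^M\approx^\eps\Upsilon$.

Let $\MC_v(\sigma)$ be the expected limit superior of the average cost per tick
when $\sigma$ is played from $v$.\footnote{Averaging over the two edges that
represent a tick in~\cite{bcgpr} halves all mean-costs. Counting unsafe states in
$V_\Box$ tightens~\eqref{eq:threshold}. Thm.~\ref{thm:main} thus covers these
conventions too.} A safe strategy is \emph{optimal} if it minimises $\MC_v$ among
safe strategies for all $v\in V_\Box$. By \emph{memoryless} we always mean memoryless
and deterministic.

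\begin{example}\label{ex:scale}
Take two soft tasks, both released every $2$ ticks. The first has computation time
$1$, deadline $1$ and cost $c/2$. The second has deadline $2$ and cost $c$, and needs
one tick with probability $p$ and two otherwise. Starting with the first task costs
at best $(1-p)c$ per period, and starting with the second costs at best $c/2$. If
$p=(1+\eps)/2$ is learnt as $(1-\eps)/2$, the model prefers the wrong option and
loses $c\eps/4$ per tick. Neither $\pmin$ nor $V_\Box$ depends on $c$, so any
guarantee based on $\eps$-closeness has to scale with $c$. \qed
\end{example}

\paragraph{Textbook facts.}
We use the following; see~\cite{bt91,puterman94} for the first two
and~\cite{buttazzo11} for the third.
\begin{description}
\item[(F1)] In a finite MDP, some memoryless strategy minimises the expected
  mean-cost from every state.
\item[(F2)] In a finite MDP that terminates almost surely under every strategy, the
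  largest expected total reward is attained by a memoryless strategy and satisfies
  the Bellman equation.
\item[(F3)] If a finite set of preemptible jobs, with given release times, deadlines
  and computation times, can be scheduled on one processor without a miss, then
  earliest deadline first (EDF) does so.
\end{description}

\section{Scheduling with a Learnt Model}

We first reduce the mean-cost to a total reward collected between two visits to
$\vinit$. Second, we show that this reward depends little on the progress of the
current jobs. Finally, we compare the model with the true system, one tick at a
time.

\paragraph{Cycles and rewards.}
Let $T$ be the first time $t\ge1$ at which all ages are zero. A \emph{cycle} is a run
from $\vinit$ up to time $T$. We give the scheduler a \emph{reward} $\cost(i)$
whenever it completes a job of a soft task $\tau_i$, so one tick yields at most $c$.
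For a cycle, let $L$ be the expected length, $K$ the expected sum of the costs of all
soft jobs released in $[0,T)$, and $R(\sigma)$ the expected reward under $\sigma$.
Neither $L$ nor $K$ depends on the strategy.

\begin{lemma}\label{lem:cycles}
From every $v\in V_\Box$, the time $T$ has finite mean, and every memoryless safe
strategy $\sigma$ satisfies $\MC_v(\sigma)=(K-R(\sigma))/L$.
\end{lemma}
\begin{proof}
Take a run from $\vinit$ that is in $v$ at time $t$, and extend the arrivals of each
task $\tau_i$ up to a release at some time $t_i>t$. If each task repeats its
arrivals with period $t_i$, all tasks release at time $t_1\cdots t_n$. Thus zero is
reachable from every state of the finite chain of ages, and $T$ has finite mean.
After time $T$, the run under $\sigma$ is a sequence of i.i.d.\ cycles. Every job is
due by the end of the cycle in which it is released, so a cycle has expected cost
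$K-R(\sigma)$. The law of large numbers gives the formula. \qed
\end{proof}

\paragraph{States with equal ages.}
Let $J(v)$ be the largest expected reward that a safe strategy collects from $v$ up
to time $T$. The next lemma is the core of the proof.

\begin{lemma}\label{lem:ages}
If $v,w\in V_\Box$ have the same ages, then $J(w)-J(v)\le(2D-2)c$.
\end{lemma}
\begin{proof}
Start two runs at time $0$, the first from $v$ and the second from $w$. They share
all release times, and the computation times of all jobs released at time $0$ or
later. Older jobs are drawn independently, conditioned on $v$ and on $w$
respectively. The second run follows a strategy that attains $J(w)$. The first
applies EDF to the hard jobs until the least time $\theta\ge0$ at which all hard
jobs released strictly before $\theta$ are complete. Since a safe strategy exists
from $v$, EDF misses no deadline by (F3), and so $\theta\le T$. Call a job
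\emph{early} if it is released before $\theta$, and \emph{late} if it is released
in $[\theta,T)$.

\emph{The first run can match the second on late jobs.} Condition on the releases
up to time $\theta$ and on the computation times of the early jobs in both runs. The
event $\theta=t$ depends only on jobs released before $t$, so the late jobs are
generated as usual from the ages at time $\theta$. Let $Z$ be the largest expected
reward that can be safely collected from them when the early jobs are absent
($Z=0$ if $\theta=T$). The first run has no early hard job left, and obtains $Z$ by
abandoning its early soft jobs. Hence $J(v)\ge\E Z$. The second run obtains at most
$Z$ from late jobs, since it is a safe strategy for them once its ticks on early
jobs are regarded as idle.

\emph{The second run gains little on early jobs.} The first run spends all $\theta$
ticks of $[0,\theta)$ on early hard jobs. At most $D-1$ of these ticks go to jobs
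released before time $0$, as those are due by time $D-1$. So the hard jobs released
in $[0,\theta)$ need at least $\theta-(D-1)$ ticks, which the second run must also
supply. All early jobs are due by time $\theta+D-1$. This leaves the second run at
most $2D-2$ ticks for early soft jobs, whence $J(w)\le\E Z+(2D-2)c$. \qed
\end{proof}

\paragraph{The error in one tick.}
From now on, let $\Upsilon^M\approx^\eps\Upsilon$ and $\rho=\eps/\pmin$.

\begin{lemma}\label{lem:tick}
Fix a state and an action. If $g$ is a function of the coins of that tick with
values in $[0,B]$, then $|\E g-\E^Mg|\le(m+1)\rho B$.
\end{lemma}
\begin{proof}
A coin has bias $q=x/(x+y)$, with $x=p(k)$ and $y=\sum_{j>k}p(j)$. Let $q',x',y'$
be the corresponding values in the model. Then $|x-x'|\le\rho x$ and
$|y-y'|\le\rho y$. Since $(1-q')x'=q'y'$, we have
\[
  (x+y)\,|q-q'|=|(1-q')(x-x')-q'(y-y')|\le\rho\,(x+y).
\]
So each bias changes by at most $\rho$. Only the completion coin and $m$ release
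coins can change at all. The two ticks can therefore be coupled to differ with
probability at most $(m+1)\rho$. \qed
\end{proof}

\paragraph{Playing the learnt strategy.}
We now add up these errors over a cycle.

\begin{theorem}\label{thm:loss}
Let $\Upsilon^M\approx^\eps\Upsilon$, and let $\sigma$ be a memoryless optimal
strategy of $\Upsilon^M$. Then $\sigma$ is safe in $\Upsilon$ and, for all
$v\in V_\Box$,
\[
  0\le\MC_v(\sigma)-\inf_{\sigma'}\MC_v(\sigma')\le4(m+1)Dc\,\frac{\eps}{\pmin},
\]
where $\sigma'$ ranges over the safe strategies.
\end{theorem}
\begin{proof}
The two systems have the same safe strategies, which gives safety and the first
inequality. Let $J^\circ$ be equal to $J^M$, except that $J^\circ(\vinit)=0$. For a
tick with state $v$, safe action $u$, reward $r$ and next state $v'$, put
\[
  G(v,u)=\E[r+J^\circ(v')]-J^M(v),
\]
and define $G^M$ in the same way with $\E^M$ in place of $\E$. Along a cycle
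$v_0,u_0,v_1,\dots,v_T$, the terms $J^\circ(v_{t+1})-J^M(v_t)$ add up to
$-J^M(\vinit)$. As $T$ has finite mean, every memoryless safe $\sigma'$ satisfies
\begin{equation}\label{eq:telescope}
  R(\sigma')=J^M(\vinit)+\E_{\sigma'}\sum_{t<T}G(v_t,u_t),
\end{equation}
and likewise with $R^M$, $\E^M$ and $G^M$.

The Bellman equation gives $G^M\le0$. By Lem.~\ref{lem:cycles} and (F2), we have
$R^M(\sigma)=J^M(\vinit)$. So~\eqref{eq:telescope}, read in the model, shows that
$G^M=0$ all along every possible cycle under $\sigma$. The possible cycles are the
same in both systems.

Let $\varphi(a)$ be the minimum of $J^\circ$ over the states with ages $a$.
Lem.~\ref{lem:ages}, applied to $\Upsilon^M$, gives $r+J^\circ(v')=\varphi(a')+g$,
where $a'$ is the age vector of $v'$ and $0\le g\le2Dc$. The difference
$\psi(a)=\E\varphi(a')-\E^M\varphi(a')$ depends only on the ages $a$ of $v$.
Lem.~\ref{lem:tick}, applied to $g$, yields
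\[
  |G(v,u)-G^M(v,u)-\psi(a)|\le\delta,\qquad\text{where }\delta=2(m+1)Dc\rho .
\]
The scheduler has no influence on the ages, so the expected sum $\Psi$ of $\psi$
over a cycle of $\Upsilon$ is the same for all strategies.
By~\eqref{eq:telescope},
\[
  R(\sigma')\le J^M(\vinit)+\Psi+L\delta
  \qquad\text{and}\qquad
  R(\sigma)\ge J^M(\vinit)+\Psi-L\delta .
\]
Subtracting and using Lem.~\ref{lem:cycles}, we get
$\MC_v(\sigma)-\MC_v(\sigma')\le2\delta$ for all memoryless safe $\sigma'$. By (F1),
one of them attains the infimum. \qed
\end{proof}

To recover the statement of Busatto-Gaston et al., it remains to check that the MDP
has enough states.

\begin{theorem}[{\cite[Thm.~4]{bcgpr}}]\label{thm:main}
Let $\Upsilon$ be a task system, and let $\beta,\gamma,\eps\in(0,1)$
satisfy~\eqref{eq:threshold}. Let $\Upsilon^M$ be produced by any learning algorithm
that ensures $\Upsilon^M\approx^\eps\Upsilon$ with probability at least $1-\gamma$,
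and let $\sigma$ be a memoryless optimal strategy of $\Upsilon^M$. Then, with
probability at least $1-\gamma$, the strategy $\sigma$ is safe in $\Upsilon$ and,
for all $v\in V_\Box$,
\[
  \Bigl|\MC_v(\sigma)-\inf_{\sigma'}\MC_v(\sigma')\Bigr|\le\beta c .
\]
In particular, the loss is at most $\beta$ when each task has cost at most $1$.
\end{theorem}
\begin{proof}
A task with two possible inter-arrival times $x<y$ has at least two possible ages at
any time $t\ge x$. Indeed, if all its gaps equal $x$, its last release up to time
$t$ is at $kx$ for some $k\ge1$. If the $k$th gap is changed to $y$, there is no
release at $kx$.

Now let a task with deadline $D$ release a job at a time that exceeds all
inter-arrival times. It then takes the ages $0,\dots,D-1$ in turn. At each of these
times, every other task with non-Dirac $\A_i$ can independently have either of two
ages. All these age vectors occur under any safe strategy, so
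\[
  |V_\Box|\ge D\max\{1,2^{m-1}\}\ge(m+1)D/2 .
\]
On the event $\Upsilon^M\approx^\eps\Upsilon$, Thm.~\ref{thm:loss} thus bounds the
loss by $8|V_\Box|c\,\eps/\pmin$, which is at most $\beta c$
by~\eqref{eq:threshold}. \qed
\end{proof}

\paragraph{Conclusions.}
The size of the MDP enters only in the last step, and only to match the original
statement. For costs at most $1$, Thm.~\ref{thm:loss} shows that an accuracy of
$\beta\pmin/(4(n+1)D)$ already gives a $\beta$-optimal scheduler. The efficient
learning algorithms of~\cite{bcgpr} therefore need not be run to an accuracy that is
exponentially small in the number of tasks. This concerns the learning phase only:
our argument does not reduce the cost of computing an optimal strategy for the
learnt model.

\end{document}
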